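# Short Proofs and a Correction for Ritter's Duality Theorems in Partially Ordered Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** Ritter [6] carried the duality theory of Wolfe [8] and Mangasarian [3] over to programs whose objective and constraints take values in partially ordered Banach spaces. His main results, a Duality Theorem and a Converse Duality Theorem, rest on the optimality conditions of the longer paper [7]. Later work on operator multipliers [9, 1, 2, 5] brought out the role of order completeness of the objective space.

This note gives direct proofs that use none of that theory. The Converse Duality Theorem is proved at full strength, with one derivative in place of two. The Duality Theorem cannot be proved as printed, because it is false for a linear problem in three dimensions. We show that, among the objective spaces admitted in [6], it is valid precisely for those with the Riesz interpolation property. The same short proof covers every admitted objective space when at most one constraint is active. The only tools quoted are separation by a real functional, weak compactness in reflexive spaces, and Zorn's lemma.

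## 1. Statement of the Problem

We work in the setting of [6]. Thus $X,Y_0,Y_1,\dots,Y_m$ are real Banach spaces, and each $Y_j$ is ordered by a closed convex cone $K_j$. For $j\ge1$ the interior of $K_j$ is nonempty, and $y>0$ means $y\in\operatorname{int}K_j$. The space $Y_0$ is reflexive, and its cone satisfies two conditions:

1) No nonzero element of $Y_0^*$ vanishes on $K_0$.

2) For some $\delta>0$, all unit vectors $u,v\in K_0$ satisfy $\|u+v\|\ge\delta$.

As is tacit in [6], we take $Y_0\ne\{0\}$. By 1) we can fix $e\in K_0$ with $e\neq0$. By 2), $K_0\cap(-K_0)=\{0\}$.

Throughout, $F:X\to Y_0$ and $g_j:X\to Y_j$ are Fréchet-differentiable. We collect the constraints by putting

$$Y=Y_1\times\dots\times Y_m,\qquad K=K_1\times\dots\times K_m,\qquad g=(g_1,\dots,g_m).$$

Let $L$ be the space of bounded linear operators from $Y$ to $Y_0$. Each $T\in L$ has the form $Ty=\sum_jT_jy_j$. We write $T\ge0$ if $T(K)\subset K_0$, which is equivalent to $T_j(K_j)\subset K_0$ for all $j$. Set

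$$\Phi(x,T)=F(x)-Tg(x),$$

$$R=\{x\in X\mid g(x)\ge0\},\qquad \Omega=\{(x,T)\in X\times L\mid T\ge0,\ F'(x)=Tg'(x)\}.$$

The primal problem, PP, asks for a point where $F$ takes a least value on $R$. The dual problem, DP, asks for a point where $\Phi$ takes a greatest value on $\Omega$. Points of $R$ and $\Omega$ are called feasible. The $j$-th constraint is *active* at $x\in R$ unless $g_j(x)>0$.

Convexity and concavity refer to the given orders. The map $F$ is *pseudo-convex* if $F'(x)(x'-x)\ge0$ implies $F(x')\ge F(x)$. The map $g_j$ is *quasi-concave* if all the sets $\{x\mid g_j(x)\ge y\}$ are convex. The two constraint qualifications are those of [6].

**Constraint Qualification for the PP.** At $x_0\in R$ it requires the following. If bounded linear operators $T_j:Y_j\to Y_0$ satisfy

$$T_j\bigl(K_j-g_j(x_0)\bigr)\subset K_0\quad(j=1,\dots,m),\qquad \sum_jT_jg_j'(x_0)=0,$$

then each term of the sum is zero.

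**Constraint Qualification for the DP.** At $(x_1,S)\in\Omega$ it requires a continuously differentiable map $h$ from an open neighborhood $N\subset L$ of $S$ into $X$, with $h(S)=x_1$ and $(h(T),T)\in\Omega$ for all $T\ge0$ in $N$.

One further notion is needed, which does not occur in [6]. The space $Y_0$ has the *(Riesz) interpolation property* if, whenever $a_i\le b_k$ for all $i,k\in\{1,2\}$, there is a $w$ with $a_i\le w\le b_k$ for all $i,k$. Every vector lattice has it, since one can take $w=a_1\vee a_2$. Examples are $\mathbb R^n$ and $L^p$, $1<p<\infty$, with their usual orders.

The property passes to arbitrary nonempty finite families by induction. For two $b$'s, replace two of the $a$'s by an interpolant and repeat. Then reduce the number of $b$'s in the same way.

The multipliers will come from the following lemma. Its proof is the classical extension argument of M. Riesz, Krein and Kantorovich, with weak compactness in place of suprema. As in [6], a convex cone is a set closed under addition and under multiplication by positive numbers, so it need not contain $0$.

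**Lemma (1.1).** *Let $P\subset Y$ be an open convex cone, let $M$ be a linear subspace that meets $P$, and let $T:M\to Y_0$ be linear with $T(M\cap P)\subset K_0$. Suppose that $M=Y$ or that $Y_0$ has the interpolation property. Then $T$ extends to an element of $L$ that maps $\overline P$ into $K_0$.*

*Proof.* For nonzero $u,v\in K_0$, condition 2) gives

$$\delta\|u\|\le\Bigl\|u+\frac{\|u\|}{\|v\|}v\Bigr\|\le\|u+v\|+\bigl|\|u\|-\|v\|\bigr|\le2\|u+v\|.$$

So the order intervals $[a,b]$ of $Y_0$ are bounded. Being closed and convex, they are weakly compact.

Fix $p\in M\cap P$. By Zorn's lemma we may assume that $T$ has no proper linear extension that is nonnegative on the part of $P$ in its domain. Suppose there is a $z\in Y\setminus M$. Then $Y_0$ has the interpolation property by hypothesis. The sets

$$U=\{Tu\mid u\in M,\ z-u\in P\},\qquad V=\{Tv\mid v\in M,\ v-z\in P\}$$

are nonempty, because $np\pm z\in P$ for large $n$. Every element of $U$ lies below every element of $V$, because $v-u=(v-z)+(z-u)\in M\cap P$.

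By interpolation, any finitely many of the intervals $[a,b]$ with $a\in U$, $b\in V$ have a common point. By compactness they all have a common point $w$. Extend $T$ by $Tz=w$. Each new point of $P$ in the domain is a positive multiple of some $z-u$ or $v-z$ as above, so its image is in $K_0$. This contradicts maximality. Hence $M=Y$.

For all $y$ in some ball about $0$ we have $p\pm y\in P$, and so $Ty\in[-Tp,Tp]$. Thus $T$ is bounded. Since $K_0$ is closed, $T(\overline P)\subset K_0$. ∎

## 2. The Duality Theorems

The theorems are numbered as in [6]. We begin with weak duality, for which we retain the usual argument of [8, 6].

**Theorem (2.1).** *Let $F$ be convex and $g_1,\dots,g_m$ concave. Then $F(x_0)\ge\Phi(x,T)$ for all $x_0\in R$ and $(x,T)\in\Omega$. In case of equality, $x_0$ is optimal for the PP and $(x,T)$ is optimal for the DP.*

*Proof.* Since the cones are closed, the gradient inequalities for $F$ and $g$ follow by taking limits of difference quotients. They give

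$$F(x_0)-F(x)\ge F'(x)(x_0-x)=Tg'(x)(x_0-x)\ge Tg(x_0)-Tg(x)\ge-Tg(x).$$

Thus every primal value lies above every dual value, and both assertions follow. ∎

We come to the corrected Duality Theorem. Its only additional hypothesis is the alternative (a) or (b). The proof uses a single open cone, a variant of the cones of vectors $y-\lambda g_j(x_0)$, $y\in K_j$, $\lambda\ge0$, that occur in [7]. A linear map that is nonnegative on this cone is automatically bounded, positive, and zero at $g(x_0)$. One application of Lemma (1.1) therefore supplies all the required properties of the multipliers.

**Theorem (2.2).** *Let $F$ be convex and $g_1,\dots,g_m$ concave. Let $x_0$ be optimal for the PP and satisfy the constraint qualification, and let $g_j'(x_0)$ be surjective for every active constraint. Assume that*

(a) *$Y_0$ has the interpolation property, or*

(b) *at most one constraint is active at $x_0$.*

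*Then there is a $T\in L$ such that $(x_0,T)$ is optimal for the DP and $\Phi(x_0,T)=F(x_0)$.*

*Proof.* Give the inactive constraints the multiplier $0$ and delete them for the moment. (If no constraint remains, then $Y=\{0\}$.) The constraint qualification persists, and by continuity $F(x)\ge F(x_0)$ still holds for feasible $x$ near $x_0$. Put

$$A=g'(x_0),\qquad D=F'(x_0),\qquad c=g(x_0),\qquad P=\operatorname{int}K+\mathbb Rc.$$

Then $P$ is a nonempty open convex cone whose closure contains $K$ and $\pm c$.

If $Ad=k+\lambda c$ with $k\in\operatorname{int}K$, then for small $t>0$

$$g(x_0+td)=(1+\lambda t)c+t\bigl(k+o(1)\bigr)\in K,$$

and so $F(x_0+td)-F(x_0)\ge0$. Dividing by $t$ and letting $t\downarrow0$, we find that

$$Ad\in P\quad\text{implies}\quad Dd\ge0.\tag{1}$$

Next, $A(X)$ meets $P$. Otherwise separation gives a nonzero $f=(f_j)\in Y^*$ with $fA=0$ and $f\ge0$ on $\overline P$. Then $f_j\ge0$ on $K_j$. The nonnegative numbers $f_j(g_j(x_0))$ have sum $f(c)=0$, so they all vanish. The constraint qualification therefore applies to $T_j=f_j(\cdot)e$ and yields $f_jg_j'(x_0)=0$. Surjectivity now forces every $f_j$ to be zero, a contradiction.

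Choose $d_0$ with $Ad_0\in P$. If $Ad=0$, then (1) gives $D(td_0\pm d)\ge0$ for all $t>0$, whence $Dd=0$. So the formula $T(Ad)=Dd$ defines a linear map on $M=A(X)$. By (1) it is nonnegative on $M\cap P$, and in case (b) we have $M=Y$. Lemma (1.1) thus provides $T\in L$ with

$$TA=D,\qquad T\ge0,\qquad \pm Tc\ge0.$$

In particular $Tc=0$. On restoring the deleted constraints we have $(x_0,T)\in\Omega$ and $\Phi(x_0,T)=F(x_0)$. Theorem (2.1) shows that $(x_0,T)$ is optimal. ∎

Convexity of the problem entered only in the last sentence. Under (a) or (b) we have therefore also proved the necessary optimality condition, part 1 of Theorem (1.1) in [6], which is there imported from [7].

The closest earlier multiplier theorems known to us are those of Zowe [9] and Borwein [1] for convex programs with an order complete objective space. They rest on the same Hahn–Banach principle. The proof above starts directly from Ritter's qualification and needs no vector-valued separation or sandwich theorem.

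Theorem (2.2) of [6] asserts the conclusion for continuously differentiable data without (a) or (b). We now show that this assertion fails for *every* $Y_0$ that lacks the interpolation property.

**Counter-example.** Suppose that $a_i\le b_k$ for $i,k\in\{1,2\}$ and that no $w$ satisfies $a_i\le w\le b_k$ for all $i,k$. Give $Y_1=Y_2=\mathbb R^2$ the usual order, and let

$$X=\{x=(s_1,s_2,t_1,t_2)\in\mathbb R^4\mid s_1+s_2=t_1+t_2\},$$

$$g_1(x)=(s_1,s_2),\qquad g_2(x)=(t_1,t_2),\qquad F(x)=t_1b_1+t_2b_2-s_1a_1-s_2a_2.$$

These maps are linear, both $g_j$ are surjective, and $g$ is the inclusion of $X$ in $Y=\mathbb R^4$. The point $x_0=0$ is optimal, since every feasible $x\ne0$ satisfies

$$F(x)=\frac1{s_1+s_2}\sum_{i,k}s_it_k(b_k-a_i)\ge0.$$

The constraint qualification holds at $0$. Indeed, if $T\ge0$ vanishes on $X$, then $T(1,1,1,1)=0$. The images of the four coordinate vectors lie in $K_0$ and have sum zero, so $T=0$. All the hypotheses of Theorem (2.2) of [6] are thus satisfied.

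Suppose that $(x,T)\in\Omega$. Then $T$ agrees with $F$ on the hyperplane $X$. Hence there is a $w\in Y_0$ such that, on all of $\mathbb R^4$,

$$T(s_1,s_2,t_1,t_2)=\sum_is_i(w-a_i)+\sum_kt_k(b_k-w).$$

But now $T\ge0$ says that $a_i\le w\le b_k$ for all $i,k$, which was excluded. *The DP therefore has no feasible point.*

For a concrete instance take $Y_0=\mathbb R^3$ with the maximum norm, and

$$K_0=\{(\alpha,\beta,\gamma)\mid\gamma\ge\max(|\alpha|,|\beta|)\},\qquad a_{1,2}=(\pm1,0,0),\qquad b_{1,2}=(0,\pm1,1).$$

This cone has interior points and the norm is additive on it, so 1) and 2) hold. The four differences $b_k-a_i=(\pm1,\pm1,1)$ belong to $K_0$. A common upper bound $(\alpha,\beta,\gamma)$ of $a_1,a_2$ has $\gamma\ge1+|\alpha|$, whereas a common lower bound of $b_1,b_2$ has $\gamma\le-|\beta|$. So there is no interpolant.

Combining the counter-example with Theorem (2.2), we obtain the exact range of validity of the printed theorem.

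**Corollary.** *Fix $Y_0$ and $K_0$ as in Section 1. Theorem (2.2) of [6] holds for all programs with this objective space if and only if $Y_0$ has the interpolation property.*

The example also refutes part 1 of Theorem (1.1) as stated in [6], and it shows that "one" cannot be replaced by "two" in (b). We have not found the error recorded elsewhere, but an obstruction of this kind is to be expected from the work of Elster and Nehse [2] and Nehse [5]. They characterize the least upper bound property by operator theorems of Hahn–Banach, Farkas–Minkowski and Kuhn–Tucker type. Our feasible set is the cone over a square, whose use as a test for interpolation goes back to Namioka and Phelps [4].

The Converse Duality Theorem needs no correction. As in [6], we vary the multiplier and test with rank-one operators. By varying the whole multiplier along a segment, we replace the componentwise chain-rule calculation of [6] by one line. The appeal to [7] is replaced by the elementary sufficiency argument of Mangasarian [3].

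**Theorem (2.3).** *Let $F$ be pseudo-convex and $g_1,\dots,g_m$ quasi-concave. If $(x_1,S)$ is optimal for the DP and satisfies the constraint qualification, then $x_1$ is optimal for the PP and $F(x_1)=\Phi(x_1,S)$.*

*Proof.* Let $H\in L$ satisfy $S+H\ge0$. For small $t>0$ the operator $S+tH$ is positive and lies in $N$. With $x(t)=h(S+tH)$ we then have $(x(t),S+tH)\in\Omega$ and $x(t)=x_1+O(t)$. The derivative of $\Phi(\cdot,S)$ vanishes at $x_1$, so $\Phi(x(t),S)=\Phi(x_1,S)+o(t)$. Dual optimality now gives

$$0\le\Phi(x_1,S)-\Phi(x(t),S+tH)=tHg(x(t))+o(t).$$

Dividing by $t$ and letting $t\downarrow0$, we obtain

$$Hg(x_1)\ge0.\tag{2}$$

Take $H=f(\cdot)e$, where $f\in Y^*$ is nonnegative on $K$. Then (2) gives $f(g(x_1))\ge0$ for every such $f$, so $g(x_1)\in K$ by separation. Thus $x_1\in R$ and $Sg(x_1)\ge0$. The choice $H=-S$ gives the opposite inequality. Hence $Sg(x_1)=0$, that is, $F(x_1)=\Phi(x_1,S)$.

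Finally let $x\in R$. By quasi-concavity $R$ is convex, so

$$F'(x_1)(x-x_1)=Sg'(x_1)(x-x_1)=\lim_{t\downarrow0}\frac1t\,Sg\bigl(x_1+t(x-x_1)\bigr)\ge0.$$

Pseudo-convexity yields $F(x)\ge F(x_1)$. ∎

This proof uses neither second derivatives nor reflexivity. Of the closed convex cone $K_0$ it requires only that it be nonzero and contain no line.
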